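# Safe Stabilization with a Single Jump for Locally Stabilizable Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe controllers built from Control Lyapunov Functions (CLFs) and Control Barrier Functions (CBFs) can stall at deadlocks. Hybrid designs that remove the deadlocks are usually tailored to particular dynamics and obstacles, and they may switch many times. We determine when one switch is enough. We consider smooth control-affine systems with an arbitrary open safe set, convex input constraints, and a target that a smooth feedback stabilizes locally. A locally Lipschitz nominal controller is given. We assume that the system has Lie rank at least two, or that nominal trajectories stay in compact subsets of the safely controllable set. If the nominal equilibria are countable, a single irreversible jump to one smooth controller stabilizes the target from every safely controllable state. If they form a compact set, the least number of post-jump controllers equals the least number of safe regions of attraction covering that set. With Lie rank at least two and isolated equilibria, one jump is also nearly optimal on compact sets, for smooth costs that are convex in the input, vanish near the target, and have a continuous value function. Without jumps, $n+1$ controllers suffice in dimension $n$, and this bound is sharp. The results are existence theorems and do not give closed-form laws.

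## I. Introduction

A continuous feedback cannot bring every state to a point while avoiding a bounded obstacle. Logic variables overcome this obstruction, but each jump interrupts the control signal and has to be verified. It is therefore natural to ask how much switching safe stabilization requires. One might expect the answer to grow with the number of obstacles, the degree of underactuation, or the required performance. Under mild assumptions, it does not.

### A. Literature Review

Quadratic programs (QPs) with CLF and CBF constraints [1] enforce safety but can create undesired stable equilibria [2]. Some failure is unavoidable, because the region of attraction of a point is contractible [3]. Its consequences for CLF-CBF pairs are studied in [4].

Hybrid remedies include synergistic Lyapunov functions [5], avoidance shells [6], and hybrid CBFs [7]. Our starting point is the design of Matias and Silvestre [8]. It guides a fully actuated strict-feedback system around one convex polytope through a sequence of safe stabilization subproblems. No mode is visited twice, so the number of facets bounds the number of jumps. The guarantees require unbounded inputs, and multiple and moving obstacles are left open. Recent work on combining several CBFs [9], [10] starts from certificates that are already given.

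For general systems, asymptotic controllability implies stabilizability by discontinuous feedback [11], patchy feedback [12], and hybrid feedback [13]. Patchy feedback can be nearly time optimal [14] and can respect state constraints [15]. In patchy constructions, as in the sequential composition of funnels [16], the numbers of pieces and switches depend on the problem. Uniting controllers [17] use two modes, but presuppose a feedback that already brings every state near the target.

The closest architecture to ours is that of Prieur and Trélat [18], who first leave a thin singular set and then apply a time-optimal feedback. They treat analytic driftless systems without obstacles or nontrivial singular minimizers, and use countably many escape controllers. Topological lower bounds on the complexity of discontinuous stabilizers appear in [19].

### B. Paper Overview

Throughout, the system is smooth and control-affine, and the target is locally stabilizable by a smooth admissible feedback. We prove three results.

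1. **No jump** (Theorem 2). The safely controllable set is covered by $n+1$ regions of attraction of smooth safe controllers.
2. **One jump** (Theorem 3). Suppose that the Lie rank is at least two, or that the trajectories of a given nominal controller stay in compact subsets of the safely controllable set. If its equilibria form a compact set, they alone determine how many controllers must be available after the jump. Limit cycles and other recurrent motions add nothing to this number. If the equilibria are countable, one controller suffices.
3. **Cost** (Theorem 4). Suppose that the Lie rank is at least two and the nominal equilibria are isolated. On a compact set of initial states, two controllers and one jump then meet any continuous budget exceeding the optimal cost. The running cost must be smooth, nonnegative, convex in the input, and zero near the target.

Consider, for example, a smooth system of the class in [8], with any closed obstacle set and any convex input set whose interior contains the equilibrium input. It can be stabilized from every safely controllable state by holding a fixed constant input and then switching once to a fixed smooth feedback. To our knowledge, no such bound was known on both the controllers and the jumps.

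Section II states the problems. Sections III and IV solve them. Section V gives applications and counterexamples, and Section VI concludes.

### C. Notation

Smooth means $C^\infty$. The state space $M$ is an $n$-dimensional Riemannian manifold, such as $\mathbb R^n$. For a feedback $k$, the closed-loop field is $F_k$, its flow is $\varphi^k_t$, and $L_kh=dh\cdot F_k$. The flow of a vector field $Y$ is $\varphi^Y_t$. Hausdorff dimension is written $\dim_H$. Countable sets, which include finite and empty sets, have dimension zero.

## II. Preliminaries and Problem Statement

Let $f$ and $G$ be smooth, and consider

$$\dot x=F(x,u)=f(x)+G(x)u,\qquad x\in M,\quad u\in U,\tag{1}$$

where $U\subseteq\mathbb R^m$ is convex with nonempty interior.

### A. Constraints and Safe Controllability

The constraints form a relatively open set $\mathcal U\subseteq M\times U$ with convex sections $\mathcal U(x)$. The *safe set* is the open set $\mathcal X=\{x:\mathcal U(x)\ne\emptyset\}$. The basic case is $\mathcal U=\mathcal X\times U$, where $M\setminus\mathcal X$ is any closed obstacle set. Finitely many strict CBF inequalities may also be imposed.

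A feedback $k$ is *admissible* if $k(x)\in\mathcal U(x)$ on its domain. A *controller* is a smooth admissible feedback on $\mathcal X$. An input admissible at one state is admissible nearby, and convex combinations preserve admissibility. By a partition of unity, any smooth admissible feedback given near a compact set therefore agrees near that set with a controller.

The target is a nonempty compact set $\mathcal A\subset\mathcal X$, typically a point.

**Definition 1 (Terminal Controller).** A *terminal controller* $(k,\mathcal B)$ consists of an open neighborhood $\mathcal B\subseteq\mathcal X$ of $\mathcal A$ and a smooth admissible feedback $k$ on $\mathcal B$ with two properties. The set $\mathcal A$ is invariant and stable, and every trajectory from $\mathcal B$ stays in $\mathcal B$ for all $t\ge0$ and converges to $\mathcal A$.

A controller $k$ is a *stabilizer* if $(k,\mathcal B)$ is terminal for some $\mathcal B$. The largest such $\mathcal B$ is its region of attraction $\mathcal R(k)$.

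**Assumption 1.** A stabilizer $k_{\rm loc}$ exists.

This assumption is local, and it is necessary for any terminal controller to exist. It is in force in all the results of Sections III and IV.

**Definition 2 (Safely Controllable Set).** A *path* is a finite concatenation of compact trajectory arcs of controllers. The set $\mathcal D$ consists of the states from which some path ends in $\mathcal R(k_{\rm loc})$.

The set $\mathcal D$ is open. Admissible piecewise constant inputs generate paths. By uniform approximation, $\mathcal D$ thus contains every state that can be steered asymptotically to $\mathcal A$ by a piecewise continuous input whose values and one-sided limits are admissible. In this sense, $\mathcal D$ is the largest possible region of attraction.

We sometimes use the following condition, which holds whenever $\operatorname{rank}G\ge2$ on $\mathcal D$.

**Condition (R).** The Lie algebra generated by $f$ and the columns of $G$ has rank at least two at every point of $\mathcal D$.

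### B. Lyapunov Functions and Funnels

**Theorem 1 (Converse Lyapunov Theorem [20], [21]).** For every terminal controller $(k,\mathcal B)$ there is a smooth function $V:\mathcal B\to[0,\infty)$ with compact sublevel sets such that $V^{-1}(0)=\mathcal A$ and $L_kV<0$ on $\mathcal B\setminus\mathcal A$.

In particular, convergence is uniform on compact subsets of $\mathcal B$.

**Definition 3 (Funnel).** A *funnel* $(k,h)$ consists of a stabilizer $k$ and a smooth function $h:\mathcal X\to\mathbb R$ such that:

- $\{h\ge-r\}$ is compact for some $r>0$;
- $\mathcal W=\{h\ge0\}$ lies in $\mathcal R(k)$, and $h>0$ on $\mathcal A$;
- $L_kh>0$ on $\{h=0\}$.

Its *interior* is $\operatorname{int}\mathcal W=\{h>0\}$. A funnel $(k',h')$ *extends* $(k,h)$ if $\mathcal W\subseteq\mathcal W'$ and $k'=k$ on $\mathcal W$.

The set $\mathcal W$ is forward invariant. Hence a sequence of successive extensions defines a terminal controller on the union of their interiors, which we call its *limit*.

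If $\psi$ is smooth and sufficiently $C^1$-small, then $(k,h+\psi)$ is again a funnel. It extends $(k,h)$ when $\psi\ge0$.

**Lemma 1.** Let $(k,\mathcal B)$ be terminal and let $K\subset\mathcal B$ be compact. There is a funnel $(k',h)$ with $K\subset\operatorname{int}\mathcal W$, $\mathcal W\subset\mathcal B$, and $k'=k$ on $\mathcal W$.

*Proof.* Take $V$ from Theorem 1 and $c>0$ with $V<c$ on $K$. Let $\zeta$ be smooth and nondecreasing, with $\zeta(s)=s$ for $s\ge-1$ and $\zeta(s)=-2$ for $s\le-3$. Set $h=\zeta(c-V)$ on $\mathcal B$ and $h=-2$ elsewhere. Let $k'$ be a controller that agrees with $k$ near $\{V\le c\}$. ∎

### C. Illustrative Example

Consider $\dot\theta=u\in\mathbb R^n$ on the torus $\mathbb T^n$, with target $0$. Regions of attraction are contractible [3], and at least $n+1$ contractible open sets are needed to cover $\mathbb T^n$ [22]. A supervisor that chooses a controller at time zero and never switches therefore needs $n+1$ controllers.

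The feedback $u_i=-\sin\theta_i$ attracts every state off the walls $\{\theta_i=\pi\}$. The constant input $(1,\dots,1)$ leaves these walls immediately. Thus two controllers suffice if one jump is allowed. The task in general is to build a region of attraction whose complement contains no forward trajectory of the first controller.

### D. Problem Statement

A *nominal controller* is a locally Lipschitz admissible feedback $k_0$ on $\mathcal X$. Write $F_0=F_{k_0}$, and let

$$\mathcal E=\{x\in\mathcal D:F_0(x)=0\}$$

be its set of equilibria. Take terminal controllers $(k_q,\mathcal B_q)$, $q=1,\dots,N$, and sets $\mathcal J_q\subseteq\mathcal B_q$ that are closed in $\mathcal D$, with $\mathcal A\subset\operatorname{int}\mathcal J_1$. These data define the hybrid system

$$\begin{aligned}
\dot x&=F_0(x), && q=0,\quad x\in\mathcal D\setminus\textstyle\bigcup_i\operatorname{int}\mathcal J_i,\\
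q^+&\in\{i:x\in\mathcal J_i\}, && q=0,\quad x\in\textstyle\bigcup_i\mathcal J_i,\\
\dot x&=F_{k_q}(x), && q\ge1,\quad x\in\mathcal B_q.
\end{aligned}\tag{2}$$

We call (2) a *one-jump completion* of $k_0$ of size $N$ if every nominal trajectory from $\mathcal D$ reaches $\bigcup_i\operatorname{int}\mathcal J_i$ before leaving $\mathcal D$. Every maximal solution from $\mathcal D\times\{0\}$ then jumps exactly once, respects the constraints, and converges to $\mathcal A$. The target is also stable, since solutions starting near it jump at time zero.

*Problem 1.* Determine the least size of a one-jump completion of a given nominal controller.

*Problem 2.* Determine whether using only two controllers and one jump forces a loss of performance.

## III. Hybrid Control Solution

We first show that the jump sets can be chosen after the terminal controllers. We then construct these controllers by extending funnels.

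### A. Switching Logic

**Lemma 2.** Let $(k_q,\mathcal B_q)$, $q=1,\dots,N$, be terminal controllers. If every nominal trajectory from $\mathcal D$ meets $\bigcup_q\mathcal B_q$ before leaving $\mathcal D$, then $k_0$ has a one-jump completion of size $N$.

*Proof.* Follow nominal trajectories only while they remain in $\mathcal D$. Exhaust $\mathcal D$ by compact sets $C_j\subset\operatorname{int}C_{j+1}$, with $C_0=\emptyset$. Initially, let $\mathcal J_1$ be a compact neighborhood of $\mathcal A$ in $\mathcal B_1$, and let the other jump sets be empty.

At step $j$, let $I$ be the open set of states whose nominal trajectories meet the interior of a current jump set. Assume inductively that $C_{j-1}\subseteq I$. The trajectory of a state $x\in C_j\setminus I$ never meets $I$. It therefore meets some $\mathcal B_q$ at a point outside $C_{j-1}$.

Choose a compact ball about that point inside $\mathcal B_q\setminus C_{j-1}$. The trajectories of all states near $x$ meet its interior. Finitely many such balls serve the compact set $C_j\setminus I$, and we add them to the corresponding jump sets.

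The balls added over all steps form a locally finite family in $\mathcal D$. The resulting jump sets are thus closed in $\mathcal D$, and every nominal trajectory meets the interior of one of them. ∎

### B. Terminal Controller Design

A funnel has an inward-pointing boundary, like a patch in [12]. At a transversal entry, the switch into the patch can be replaced by smooth interpolation.

Fix a funnel $(k,h)$ and a controller $g$. Call a point $y$ *clean* if either $h(y)>0$, or $h(y)<0$ and its $g$-trajectory reaches $\mathcal W$ with $L_gh>0$ at the first point of contact. Take a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $\delta>0$, set

$$k_\delta=\chi(h/\delta)\,k+\bigl(1-\chi(h/\delta)\bigr)\,g.\tag{3}$$

This feedback is admissible and equals $k$ on $\mathcal W$. Hence it is a stabilizer, and $\mathcal W\subseteq\mathcal R(k_\delta)$.

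**Lemma 3 (Merging).** Every clean point $y$ has a compact neighborhood $\mathcal N_y$ that lies in $\mathcal R(k_\delta)$ for all sufficiently small $\delta$. Given finitely many clean points, some extension of $(k,h)$ contains all their neighborhoods $\mathcal N_y$ in its interior.

*Proof.* The case $h(y)>0$ is immediate. Otherwise, let $z=\varphi^g_{t_*}(y)$ be the first point of contact. On a compact ball of radius $r$ about $z$, both $L_kh$ and $L_gh$ are at least some $c>0$, and both speeds are at most some $C$. Since (1) is affine in $u$, the same bounds hold for every $k_\delta$.

Let $Z$ be the open set of points $x$ with $\operatorname{dist}(x,z)<r/2$ and $|h(x)|<cr/(2C)$. From $x\in Z$, the $k_\delta$-trajectory reaches $\mathcal W$ within time $|h(x)|/c$, without leaving the ball.

Choose $0\le t_1<t_*$ with $\varphi^g_{t_1}(y)\in Z$. Along the arc up to time $t_1$, we have $h<0$. So there are $\delta_0>0$ and a compact neighborhood $\mathcal N_y$ whose $g$-trajectories satisfy $h<-\delta_0$ on $[0,t_1]$ and lie in $Z$ at time $t_1$. For $\delta<\delta_0$, these arcs are also $k_\delta$-trajectories. This proves the first claim.

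For the second claim, choose a common $\delta$. Apply Lemma 1 to $(k_\delta,\mathcal R(k_\delta))$ and the union of $\mathcal W$ with the neighborhoods. ∎

Tangential contacts cannot be avoided altogether. The next lemma shows that too many of them do not occur at once. Its proof uses the one-dimensional case of Yomdin's quantitative Sard argument [23]. A *singular value* of a function on $[0,T]$ means a critical value or the value at $0$.

**Lemma 4 (Simultaneous Tangencies).** Let $P$ be a compact metric space with $\dim_HP<N$. Let $H_1,\dots,H_N:[0,T]\times P\to\mathbb R$ be smooth in $t$, with every $t$-derivative bounded. Suppose that $H_i$ and $\partial_tH_i$ are Lipschitz in $p$, uniformly in $t$. Then almost every $a\in\mathbb R^N$ has the following property: for each $p\in P$, there is an $i$ such that $a_i$ is not a singular value of $H_i(\cdot,p)$.

*Proof.* Fix an integer $r\ge2$ such that $d=N(1-1/r)>\dim_HP$. Let $S\subseteq P$ have diameter at most $\delta\in(0,1]$, and pick $p_0\in S$. The constants below do not depend on $S$ or $\delta$.

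Divide $[0,T]$ into $O(1/\eta)$ intervals of length at most $\eta=\delta^{1/r}$. On one such interval, let $\pi$ be the Taylor polynomial of degree $r-1$ of $H_i(\cdot,p_0)$ at the left endpoint. For all $p\in S$,

$$|H_i(t,p)-\pi(t)|\le C\delta,\qquad |\partial_tH_i(t,p)-\pi'(t)|\le C\delta/\eta.$$

All the critical points in this interval lie in $\{|\pi'|\le C\delta/\eta\}$. This set is a union of at most $r$ intervals, and on each of them $\pi$ varies by at most $C\delta$. The values $H_i(0,p)$, $p\in S$, also lie in an interval of length $O(\delta)$.

The singular values of all the functions $H_i(\cdot,p)$, $p\in S$, thus lie in a set of measure $O(\delta/\eta)=O(\delta^{1-1/r})$. Taking the product over $i$, the vectors $a$ that fail for some $p\in S$ have outer measure $O(\delta^d)$. Since $d>\dim_HP$, we can cover $P$ by sets of diameters at most $\delta_j$ with $\sum_j\delta_j^d$ arbitrarily small. ∎

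We use this lemma through the following observation.

> $(*)$ If $h(\varphi^g_T(y))>0$ and $0$ is not a singular value of $t\mapsto h(\varphi^g_t(y))$ on $[0,T]$, then $y$ is clean.

**Lemma 5.** Every $x\in\mathcal D$ lies in the region of attraction of a stabilizer.

*Proof.* We use induction on the number of arcs in a path from $x$ to $\mathcal R(k_{\rm loc})$. If there are none, take $k_{\rm loc}$. Otherwise, let the first arc follow a controller $g$ from $x$ to $x'$. By induction, $x'\in\mathcal R(k)$ for a stabilizer $k$, and Lemma 1 gives a funnel with $h(x')>0$.

By Sard's theorem, we may subtract a small positive constant from $h$ so that $(*)$ applies to $x$. Lemma 3 then gives the required stabilizer. ∎

**Lemma 6 (Capture).** Let $P\subset\mathcal D$ be compact with $\dim_HP<N$. Any $N$ funnels have extensions whose interiors cover $P$.

*Proof.* By Lemma 5, $P$ is a finite union of compact sets, each inside one region of attraction. These sets can be treated successively, so assume that $P\subset\mathcal R(g)$ for a stabilizer $g$.

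Denote the funnels by $(k_q,h_q)$. Choose $T$ such that every $h_q$ is positive on $\varphi^g_T(P)$. Apply Lemma 4 to $H_q(t,p)=-h_q(\varphi^g_t(p))$, and choose $a$ with small positive entries. By $(*)$, every $p\in P$ is clean for at least one funnel $(k_q,h_q+a_q)$. Finitely many of the corresponding neighborhoods $\mathcal N_p$ cover $P$. Apply Lemma 3 to each funnel. ∎

The next lemma is the main step. It replaces $n+1$ different funnels by $n+1$ different times at which a nominal trajectory can enter one funnel.

**Lemma 7 (Interception).** Let $Y$ be a locally Lipschitz vector field on $\mathcal X$, and let $z\in\mathcal D\setminus\mathcal A$ satisfy

$$Y(z)\ne0,\qquad \operatorname{rank}[\,f(z)\ \ G(z)\,]\ge2.\tag{4}$$

Fix a funnel $\Phi$ and $\tau>0$. There is a compact neighborhood $P$ of $z$ with the following property. Every extension of $\Phi$ has a further extension whose interior is met by each $Y$-trajectory from $P$ before time $\tau$ and before it leaves $\mathcal D$.

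*Proof.* We first find a stabilizer $g$ such that $z\in\mathcal R(g)$ and $F_g(z)$, $Y(z)$ are linearly independent. Start with $g$ from Lemma 5, and suppose that $F_g(z)$ is a multiple of $Y(z)$. Since $\mathcal U(z)$ has nonempty interior, (4) gives $u\in\mathcal U(z)$ with $F(z,u)$ independent of $Y(z)$.

Replace $g$ by $g+\epsilon\rho\,(u-g)$, where $\rho$ is a bump function supported near $z$ and away from $\mathcal A$, with $\rho(z)=1$. For small $\epsilon>0$, this controller has the required independence. Its trajectory from $z$ still enters a small forward invariant neighborhood of $\mathcal A$ on which nothing has changed, so $z$ remains in the region of attraction.

Take a flow box of $F_g$ at $z$. For small $s$, the points $\varphi^Y_s(z)$ lie on distinct flow lines of the box. Each $g$-orbit contains at most countably many of these lines. We can therefore choose small times $0<s_1<\dots<s_{n+1}<\tau$ such that the points $\varphi^Y_{s_i}(z)$ lie in $\mathcal R(g)$ and on pairwise distinct $g$-orbits.

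Choose $T$ such that $\varphi^g_T$ takes these points into the interior of $\Phi$. For a small compact neighborhood $P$ of $z$, the compact tubes

$$\mathcal T_i=\{\varphi^g_t(\varphi^Y_{s_i}(p)):0\le t\le T,\ p\in P\}$$

are pairwise disjoint, and their ends at $t=T$ lie in the interior of $\Phi$. We may also assume that the $Y$-arcs from $P$ stay in $\mathcal D$ up to time $s_{n+1}$. None of these choices depends on an extension of $\Phi$.

Now let $(k,h)$ extend $\Phi$. Choose smooth, compactly supported functions $\psi_i\ge0$ equal to $1$ on $\mathcal T_i$ and to $0$ on the other tubes. The maps $\varphi^Y_{s_i}$ are Lipschitz on $P$, and $\dim_HP=n$. Hence Lemma 4 applies to

$$H_i(t,p)=-h\bigl(\varphi^g_t(\varphi^Y_{s_i}(p))\bigr),\qquad i=1,\dots,n+1.$$

Choose $a$ as in that lemma, with small positive entries, and put $\tilde h=h+\sum_ia_i\psi_i$. Then $(k,\tilde h)$ is a funnel extending $(k,h)$, and $\tilde h=h+a_i$ on $\mathcal T_i$.

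By $(*)$, for every $p\in P$ some point $y=\varphi^Y_{s_i}(p)$ is clean for $(k,\tilde h)$. All states near $p$ are mapped into $\mathcal N_y$ at time $s_i$. By compactness, finitely many of the sets $\mathcal N_y$ serve all of $P$. Lemma 3 completes the proof. ∎

**Lemma 8.** Under (R), every nonconstant nominal arc in $\mathcal D$ contains a point at which $\operatorname{rank}[\,f\ \ G\,]\ge2$.

*Proof.* Otherwise, $f$ and the columns of $G$ are multiples of $F_0\ne0$ along the arc. At an interior point of the arc, one of these smooth fields is nonzero. Near that point, the arc is a reparametrized integral curve of this field, and hence a smooth one-dimensional submanifold. All the fields are tangent to it, and so are their brackets. This contradicts (R). ∎

### C. Stabilization Guarantees

**Theorem 2 (No Jump).** There are $n+1$ terminal controllers whose domains cover $\mathcal D$. In general, $n$ do not suffice.

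*Proof.* Start with $n+1$ copies of a funnel for $k_{\rm loc}$. Apply Lemma 6 successively to the members of a compact exhaustion of $\mathcal D$, and take limits. The torus in Section II-C gives the lower bound. ∎

We can now state the main result.

**Theorem 3 (One Jump).** Let $k_0$ be a nominal controller, and assume at least one of the following:

- (a) Condition (R) holds.
- (b) Each nominal trajectory from $\mathcal D$ stays in a compact subset of $\mathcal D$.

Then, for every $N\ge1$:

1. If $\mathcal E$ is compact, $k_0$ has a one-jump completion of size $N$ if and only if $\mathcal E$ is covered by the domains of $N$ terminal controllers.
2. If $\dim_H\mathcal E<N$, then $k_0$ has a one-jump completion of size $N$, whether or not $\mathcal E$ is compact.

In particular, if $\mathcal E$ is countable, one jump from $k_0$ to one smooth feedback safely stabilizes $\mathcal A$ from all of $\mathcal D$.

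*Proof.* A nominal trajectory starting in $\mathcal E$ is constant, so any completion satisfies $\mathcal E\subseteq\bigcup_q\mathcal B_q$. This proves necessity in part 1.

For sufficiency, we choose $N$ initial funnels. In part 1, write $\mathcal E$ as a union of $N$ compact sets, each inside one of the given domains, and apply Lemma 1. In part 2, take $N$ copies of a funnel for $k_{\rm loc}$.

Let $\mathcal S$ be the set of $z\in\mathcal D\setminus\mathcal A$ that satisfy (4) with $Y=F_0$. Lemma 7, with the first funnel as $\Phi$, gives a neighborhood of each point of $\mathcal S$. Countably many of these neighborhoods, $P_1,P_2,\dots$, cover $\mathcal S$.

At step $j$, extend the first funnel so that it intercepts the nominal trajectories from $P_j$. In part 2, also apply Lemma 6 to $\mathcal E\cap C_j$, where $(C_j)$ is a compact exhaustion of $\mathcal D$. The limits are terminal controllers $(k_q,\mathcal B_q)$. The open set $\mathcal B=\bigcup_q\mathcal B_q$ contains $\mathcal A\cup\mathcal E$, and every nominal trajectory from $\mathcal S$ meets $\mathcal B$ before leaving $\mathcal D$.

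By Lemma 2, it remains to prove the last property for every $x\in\mathcal D\setminus\mathcal B$.

Under (a), a short nominal arc from $x$ is nonconstant and lies in $\mathcal D\setminus\mathcal A$. By Lemma 8 it meets $\mathcal S$, and the claim follows.

Under (b), suppose that the trajectory of $x$ never meets $\mathcal B$. Its $\omega$-limit set $\Omega\subset\mathcal D$ is nonempty, compact, invariant, and disjoint from $\mathcal B$. By invariance, $\Omega$ is also disjoint from $\mathcal S$. Hence $F_0\ne0$ and $\operatorname{rank}[\,f\ \ G\,]=1$ on $\Omega$.

For every controller $g$, it follows that $F_g=\lambda F_0$ on $\Omega$, with $\lambda$ continuous and bounded. By uniqueness, the $g$-trajectory of $y\in\Omega$ is $\varphi^{k_0}_{s(t)}(y)$, where $\dot s=\lambda(\varphi^{k_0}_s(y))$ and $s(0)=0$. So no path leaves $\Omega$. But $\Omega\subset\mathcal D$, so paths from $\Omega$ reach every neighborhood of $\mathcal A$, including $\mathcal B$. This is a contradiction. ∎

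**Remark 1 (CLF-CBF Form).** For each terminal controller, the function $V$ of Theorem 1 is a CLF on $\mathcal B_q$, and $c-V$ is a CBF on $\{V\le c\}$ for every $c>0$. The two constraints are compatible with each other and with the input bounds, since $k_q$ satisfies them all.

The nominal controller may be a locally Lipschitz CLF-CBF-QP controller designed with a margin, so that its safe set and boundary deadlocks lie inside $\mathcal X$.

## IV. Optimizing the Hybrid Control Solution

This section addresses Problem 2. Extending a funnel can increase the cost, and these losses could accumulate. We avoid this by expressing near-optimality as an additional convex input constraint, which every extension then preserves.

### A. Cost Overview

Let $\ell:\mathcal X\times\mathbb R^m\to[0,\infty)$ be smooth, convex in $u$, and zero for $x$ in a neighborhood of $\mathcal A$. The cost of a trajectory is $\int\ell(x,u)\,dt$.

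For a stabilizer $k$, let $J_k(x)$ be the total cost from $x\in\mathcal R(k)$. Locally in $x$, the integrand vanishes after a fixed time. Hence $J_k$ is smooth, and $L_kJ_k=-\ell(\cdot,k)$.

Let $J^*(x)$ be the infimum of the cost over all paths from $x$ to $\mathcal R(k_{\rm loc})$, continued by $k_{\rm loc}$. Since $J_{k_{\rm loc}}$ vanishes near $\mathcal A$, this is also the infimum over the piecewise continuous inputs described after Definition 2.

**Lemma 9.** For every $x\in\mathcal D$ and $b>J^*(x)$, some stabilizer $g$ satisfies $x\in\mathcal R(g)$ and $J_g(x)<b$.

*Proof.* Run the induction of Lemma 5 along a path whose total cost is below $b$. In each step, apply Lemma 1 on the open forward invariant set $\{J_k<J_k(x')+\epsilon\}$. The cost from every point of $\mathcal W$ is then below $J_k(x')+\epsilon$.

In the proof of Lemma 3, the merged trajectory follows an initial part of the given arc. It then reaches $\mathcal W$ in a time that tends to zero as $t_1\uparrow t_*$, with state and input in fixed compact sets. Since $\ell\ge0$, we can make its cost at most the cost of the arc plus $J_k(x')+2\epsilon$. There are finitely many arcs, so a small $\epsilon$ suffices. ∎

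### B. Terminal Controller Design

**Theorem 4 (Nearly Optimal Single Jump).** Assume (R), let $\ell$ be as above, and let $k_0$ be a nominal controller whose equilibria are isolated. Let $K\subset\mathcal D$ be compact, let $\tau>0$, and let $\beta:\mathcal D\to\mathbb R$ be continuous with $\beta>J^*$.

There is a funnel $(k_1,h)$ with the following property. With $N=1$, $\mathcal B_1=\mathcal R(k_1)$, and $\mathcal J_1=\mathcal W$, every maximal solution of (2) from $(x,0)$, $x\in K$, jumps exactly once, no later than time $\tau$. It converges to $\mathcal A$ with total cost below $\beta(x)$.

If $J^*$ is continuous, one may take $\beta=J^*+\epsilon$ for any $\epsilon>0$.

*Proof.* **Step 1: a minimum of smooth functions.** Let $K'\subset\mathcal D$ be a compact neighborhood of $K$. By Lemma 9 and compactness, there are $\epsilon>0$, stabilizers $g_1,\dots,g_p$, and compact sets $K_i\subset\mathcal R(g_i)$ covering $K'$, such that $J_{g_i}<\beta-4\epsilon$ on $K_i$.

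Add to $J_{g_i}$ a small positive multiple of the Lyapunov function from Theorem 1. The resulting function $V_i^0$ has compact sublevel sets, vanishes exactly on $\mathcal A$, and is below $\beta-3\epsilon$ on $K_i$. Consider the smooth functions $V_i$ on $\mathcal R(g_i)\setminus\mathcal A$ such that

$$|V_i-V_i^0|<\min\{\epsilon,V_i^0/2\},\qquad L_{g_i}V_i+\ell(\cdot,g_i)<0.\tag{5}$$

They form an open neighborhood of $V_i^0$ in the strong Whitney topology, which is a Baire topology [24, Ch. 2].

We choose $V_1,V_2,\dots$ in turn so that, for $j<i$, the difference $V_i-V_j$ has two properties on its domain:

- it is nonzero at each of the finitely many nominal equilibria in $K$;
- it does not vanish identically on any nonconstant arc of a field $Y\in\{F_0,F_{g_1},\dots,F_{g_p}\}$.

The first property is open and dense. For the second, fix $Y$, $j$, and an integer $l\ge1$. Each point of the domain with $Y\ne0$ has a compact neighborhood $P$ and times $s_1,\dots,s_{n+1}\in(0,1/l)$ for which the sets $\varphi^Y_{s_\nu}(P)$ are disjoint and lie in the domain. Require that the map

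$$P\ni x\longmapsto\bigl((V_i-V_j)(\varphi^Y_{s_\nu}(x))\bigr)_{\nu=1}^{n+1}\in\mathbb R^{n+1}$$

omit zero. This condition is open. It is also dense: the map is Lipschitz, so its image has measure zero, and adding bump functions to $V_i$ translates the image by any small vector. Countably many such conditions imply the second property, so the choice is possible.

Extend $V_i$ by $0$ on $\mathcal A$ and by $+\infty$ outside $\mathcal R(g_i)$. It is then continuous as a map $\mathcal X\to[0,\infty]$. The function $V=\min_iV_i$ has compact sublevel sets, vanishes exactly on $\mathcal A$, and satisfies $V<\beta-2\epsilon$ on $K'$.

Call $i$ *active* at $x$ if $V_i(x)=V(x)$, and call $x$ *simple* if exactly one index is active. Along a nonconstant arc of any of the fields $Y$ in $\{0<V<\infty\}$, the times at which two given indices are both active form a closed set with empty interior. Hence simple points are dense on every such arc.

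**Step 2: a stronger constraint.** Choose $c>0$ such that $\ell=0$ on $\{V\le c\}$. Choose $\Lambda>c$ such that $V<\Lambda$ on $K'$. Let $\mathcal U'$ consist of the pairs $(x,u)\in\mathcal U$ such that either $V(x)<c$, or $0<V(x)<\Lambda$ and

$$dV_i(x)\cdot F(x,u)+\ell(x,u)<0\quad\text{for every }i\text{ active at }x.\tag{6}$$

Every index active sufficiently near $x$ is active at $x$, so $\mathcal U'$ is relatively open. Its sections are convex, and it satisfies Assumption 1 because it agrees with $\mathcal U$ near $\mathcal A$. Let $\mathcal D'$ be its safely controllable set.

Along a trajectory of a $\mathcal U'$-controller, $\dot V<-\ell$ almost everywhere while $V\ge c$. In particular, $\{V\le c\}$ is forward invariant. The cost of such a trajectory from $x$ is therefore at most $V(x)$.

**Step 3: simple points remain controllable.** We show that $\mathcal D'$ contains every simple point with $V<\Lambda$. The estimate is a sample-and-hold argument in the spirit of [11], [14].

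If $V(x)<c$, follow $g_i$ for an active $i$. The trajectory stays in $\{V<c\}$ and converges to $\mathcal A$, so $x\in\mathcal D'$.

For the other points, use (5) to choose $\gamma>0$ such that, for every $i$,

$$L_{g_i}V_i+\ell(\cdot,g_i)\le-\gamma\quad\text{on }\{c/2\le V_i\le\Lambda\}.$$

Consider the $g_i$-arcs of duration $\theta$ that start where $i$ is active and $c\le V<\Lambda$. They stay in $\{V_i<\Lambda\}$. By compactness and uniform continuity, a single $\theta>0$ ensures that on every such arc:

- $V\ge c/2$;
- if $j$ is active somewhere on the arc, then $V_j\le\Lambda+1$ along it, and $L_{g_i}(V_j-V_i)$ varies by at most $\gamma/2$.

Suppose that $j$ is active at a time $t\in(0,\theta]$. The difference $V_j-V_i$ is nonnegative at time $0$ and nonpositive at time $t$, so its derivative is nonpositive at some intermediate time. At time $t$, therefore,

$$L_{g_i}V_j+\ell(\cdot,g_i)\le L_{g_i}V_i+\ell(\cdot,g_i)+\gamma/2\le-\gamma/2.$$

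Thus (6) holds at all positive times on the arc. If the initial point is simple, it also holds at time $0$, and the arc is a $\mathcal U'$-path.

By Step 1, we can stop this arc at a simple point at some time in $[\theta/2,\theta]$. The value of $V$ has then fallen by at least $\gamma\theta/2$. Finitely many repetitions reach $\{V<c\}$, which proves the claim.

**Step 4: interception.** Decrease $\tau$ so that, up to time $\tau$, nominal trajectories from $K$ stay in $K'$, accumulate cost below $\epsilon$, and change $\beta$ by less than $\epsilon$.

We now use Section III-B with $\mathcal U'$ in place of $\mathcal U$. The nominal equilibria in $K\setminus\mathcal A$ are simple, so they lie in $\mathcal D'$. Lemma 6 gives a funnel $\Phi$ whose interior contains them.

Let $x\in K$ lie outside the interior of $\Phi$. A short nominal arc from $x$ is nonconstant and avoids $\mathcal A$. By Lemma 8, condition (4) with $Y=F_0$ holds on a subarc. By Step 1, this subarc contains a simple point $z$, which we may assume is reached before time $\tau/2$. By Step 3, $z\in\mathcal D'$.

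Lemma 7 does not require $Y$ to be admissible. Applied with time bound $\tau/2$, it gives a neighborhood $P$ of $z$, and the nominal trajectories of all states near $x$ reach $P$ before time $\tau/2$. By compactness, finitely many successive extensions of $\Phi$ give a $\mathcal U'$-funnel whose interior is met before time $\tau$ by every nominal trajectory from $K$. Its feedback and barrier function can be continued from a neighborhood of $\mathcal W$ to give a $\mathcal U$-funnel with the same set $\mathcal W$.

A solution from $(x,0)$ must thus jump by time $\tau$, at a point $x'\in\mathcal W\cap K'$. By Step 2, its total cost is at most

$$\epsilon+V(x')<\beta(x')-\epsilon<\beta(x).\qquad∎$$

## V. Applications and Examples

### A. Constant Inputs and Strict-Feedback Systems

**Corollary 1.** Let $\mathcal U=\mathcal X\times U$, and suppose that Assumption 1 and (R) hold. Suppose also that

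$$\operatorname{rank}[\,\partial_xF(x,u)\ \ G(x)\,]=n\quad\text{whenever }(x,u)\in\mathcal U\text{ and }F(x,u)=0.\tag{7}$$

Then almost every constant input $u_0\in U$ has a one-jump completion of size one, and Theorem 4 applies to it.

*Proof.* By (7) and the parametric transversality theorem [24], the equilibria of $F(\cdot,u_0)$ are nondegenerate for almost every $u_0$. They are then isolated, and hence countable. Apply Theorem 3. ∎

Condition (7) holds if the linearization at every equilibrium is stabilizable. Consider in particular the strict-feedback systems of [8],

$$\dot z_i=f_i(z_0,\dots,z_i)+G_i(z_0,\dots,z_i)z_{i+1},\qquad i=0,\dots,r,\quad z_{r+1}=u,$$

with smooth data, $\dim z_0\ge2$, and every $G_i$ of full row rank. The input matrix has rank $\dim z_r\ge\dim z_0\ge2$, so (R) holds.

Let $(A,B)$ be the linearization at an equilibrium. For every $\lambda\in\mathbb C$, the columns of $[A-\lambda I\ \ B]$ belonging to $z_1,\dots,z_{r+1}$ form a block triangular matrix with diagonal blocks $G_0,\dots,G_r$. Thus $(A,B)$ is controllable. This gives (7). It also gives Assumption 1 at any safe equilibrium whose input lies in $\operatorname{int}U$. Corollary 1 therefore applies with input bounds and with any closed obstacle set.

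### B. Periodic Feedback and the Unicycle Model

Append a clock $\dot\vartheta=1$ on $\mathbb S^1$, and take $\mathcal A=\{\bar x\}\times\mathbb S^1$. The constraints may now depend on $\vartheta$, which covers obstacles with known periodic motion.

**Corollary 2.** Suppose that $G(x)\ne0$ for all $x$, and that a smooth admissible periodic feedback locally asymptotically stabilizes $\bar x$. Then every nominal controller of the extended system has a one-jump completion of size one.

*Proof.* The extended system has no equilibria. Its drift $(f,1)$ is independent of any nonzero column of $(G,0)$, so (R) holds. Apply Theorem 3. ∎

Coron [25] proved that a smooth bracket-generating driftless system on $\mathbb R^n$ is asymptotically stabilized by a smooth periodic feedback that vanishes at the target. Applied in a chart, this supplies the local feedback whenever $0\in\operatorname{int}U$ and $\mathcal U=\mathcal X\times U$. If the safe set is fixed and connected, the Chow–Rashevskii theorem shows that every safe state is safely controllable.

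A unicycle with such input bounds can therefore be stabilized to an exact pose from every state of a connected open free space, using a clock and one jump.

### C. Role of the Hypotheses

*Example 1 (The dimension bound is sharp).* For the integrator on $\mathbb T^n$ with a point target, let $k_0=(\rho,0,\dots,0)$, where the smooth function $\rho$ vanishes exactly on a coordinate subtorus $\mathbb T^d$. The $d$ coordinate cohomology classes vanish on each contractible domain $\mathcal B_q$, while their product is nonzero on $\mathbb T^d$. By the cup-length bound [22], covering $\mathcal E=\mathbb T^d$ takes at least $d+1$ domains. This matches part 2 of Theorem 3.

*Example 2 (Conditions (a) and (b) cannot both be dropped).* On the planar set $\{r>1\}$, in polar coordinates, let $\dot r=u_1$ and $\dot\theta=b(r)u_2$, with $u\in\mathbb R^2$. Here $b$ is smooth, zero for $r\le2$, and positive for $r>2$. The target is a point with $r=3$, so every safe state lies in $\mathcal D$.

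The nominal input $(-1,0)$ has no equilibria. Suppose that it has a completion of size one. The solution from $(2,\theta)$ jumps at a point of the same ray with $r\le2$, and the terminal trajectory must then pass through $(2,\theta)$. Thus $\mathcal B_1$ contains the circle $r=2$, which surrounds the obstacle. This contradicts the contractibility of $\mathcal B_1$.

*Example 3 (Condition (7) cannot be dropped).* On $\mathbb R^2\times\mathbb S^1$, consider

$$\dot z=w,\qquad \dot w=u+a(z),\qquad \dot\theta=b(z),\qquad |u|\le1.$$

The smooth function $a$ is supported in $[-2,2]$, with $za(z)\ge0$ and $a(\pm1)=\pm2$. The smooth function $b$ vanishes for $z\le2$ and equals $z-4$ near $4$. The target is $(4,0,0)$. Condition (R) holds. The linearization at each equilibrium $(4,0,\theta)$ is controllable, so Assumption 1 holds and this whole circle lies in $\mathcal D$.

The annulus $Z=\{|z|\le1,\ w=0\}$ also lies in $\mathcal D$. If $z\ge0$, the input $u=1$ leads into $z>2$, where $(z,w)$ is a double integrator that can be steered to $(4,0)$. If $z<0$, the input $u=-1$ leads into $z<-2$. After a sufficiently long run-up, the state can cross to $z>2$.

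For every nominal controller, $k_0+a$ has opposite signs on the two boundary circles of $Z$, and its zeros in $Z$ are equilibria. Any open set containing these zeros contains a regular level set of a smooth approximation of $k_0+a$ that separates the boundary circles. It therefore contains a loop winding around $\mathbb S^1$ and is not contractible.

So no nominal controller has a completion of size one. Size two is attained by any constant $u_0\ne0$ in $[-1,1]$ such that $-u_0$ is a regular value of $a$, since its equilibria form finitely many circles.

### D. Comparison with Previous Work

The design in [8] stores a facet index and a setpoint, and its bound on the number of jumps grows with the polytope. For smooth systems of the same class, Corollary 1 needs one bit and one jump, with arbitrary obstacles and convex input bounds. In return, [8] gives explicit formulas, which we do not.

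Unlike [18], Theorem 4 allows drift, obstacles, and singular minimizers, and it uses one prescribed escape controller. Unlike [14], it uses a number of pieces that does not depend on the accuracy. However, [14] covers nonaffine systems, and neither work requires local smooth stabilizability.

## VI. Conclusion

For smooth, locally stabilizable control-affine systems with Lie rank at least two, every nominal controller with countably many equilibria can be completed by one smooth feedback and one jump. The resulting hybrid system stabilizes the whole safely controllable set. When the equilibria form a compact set, they determine exactly how many terminal controllers are needed. When they are isolated, one jump also meets any continuous budget above the optimum on compact sets, for the costs of Section IV.

The construction interpolates across thin layers, and it gives no bound on feedback slopes or robustness margins. It remains open how these quantities trade off against the number of jumps, and whether the terminal controller can be computed efficiently.
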